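# Value-Free Lagrangians: Optimal Constraint Violation from Gradient Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with $d$ time-varying long-term constraints, when the gradients of the next cost and constraints are predicted but the constraint values are not. Even for exact gradients, existing optimistic algorithms guarantee only $\tilde O(\sqrt T)$ violation in this setting. We determine the optimal dimension-free violation at constant regret. It is $O(1)$ for one constraint, and
$$\Theta\Big(\sqrt{\log\min\{d,T\}+\log\log T}\Big)\qquad\text{for every } d\ge2 .$$
In particular, two constraints cost $\Theta(\sqrt{\log\log T})$. The upper bounds need no Slater condition, smoothness, or knowledge of $T$. The lower bounds hold for affine functions and randomized algorithms. For inexact gradients we obtain bounds that depend on the gradient errors alone.

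## I. Introduction

In constrained online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal X$ and then observes a convex cost $f_t$ and a vector $g_t$ of $d$ convex constraints. Competing with actions that are feasible only on average is impossible [2]. The usual benchmark set is therefore $\mathcal X_T=\{x\in\mathcal X: g_t(x)\preceq0,\ \forall t\le T\}$, and the two metrics are the regret and the long-term violation:
$$\mathcal R_T=\max_{x\in\mathcal X_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\| .$$

The LLP algorithm of Anderson, Iosifidis and Leith [1] reduces both metrics with three predictions: the cost gradient, the constraint gradient, and the next constraint *value*. The third is of a different nature. If $g_t(x)=A_tx-b_t$, the gradient $A_t$ describes the resources that an action consumes, which the learner often knows. The value also involves the supply $b_t$, which may change arbitrarily.

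One experiment in [1] runs LLP with exact gradients and no value predictions. For that configuration, the analysis of [1] gives $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. If the values were known too, minimizing $f_1+\dots+f_t$ over $\mathcal X_t$ would give $\mathcal R_T\le0$ and $\mathcal V_T=0$. This leads us to ask: *what does a learner with accurate gradients really lose by not predicting the constraint values?*

### A. Related Work

Without predictions, Sinha and Vaze [3] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation using an exponential potential. Their bound covers the larger *clipped* violation $\sum_t[g_t(x_t)]_+$. It has been improved to $O(\sqrt T)$ in fixed dimension [4] and to $O(T^{1/3})$ in the plane [5].

The closest successor of [1] is the work of Lekeufack and Jordan [6], extended to memory and delay in [7]. Their violation bound scales as $\sqrt{\mathcal E(g^+)}\log T$, where $\mathcal E(g^+)$ is the total squared error in predicting $\nabla[g_t]_+$. That gradient depends on the sign of $g_t(x_t)$. Hence $\mathcal E(g^+)$ can be linear in $T$ even when $\nabla g_t$ is known exactly.

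Bounded violation is known for time-invariant constraints under a Slater condition [8], [9]. Fixed constraints with changing offsets are treated in [10] and [1], with polynomial violation. Aggarwal [11] considers values that remain noisy *after* the action is taken, and obtains the rate $\Theta(\sqrt{T\log T})$. In our problem the values are observed exactly, but only after acting.

We borrow several tools. The prescient action is adapted from [1], and exponential potentials from [3]. Cancelling the second-order drift of a queue against a proximal term appears in [8], and truncating the values from below appears in [11]. We also use the Widrow–Hoff analysis of [12] and, in one lower bound, the orthogonal step familiar from minimax OCO [13].

### B. Contributions

Our main result, Theorems 2 and 3, gives matching upper and lower bounds for every $d\ge2$. Theorem 4 shows that a single constraint behaves differently, since regret and violation both stay bounded. The starting point is Theorem 1, which analyzes a simple algorithm that we call VFL (*Value-Free Lagrangians*). Theorem 5 extends VFL to inexact gradients.

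| Result | Regret | Violation | Conditions |
|---|---|---|---|
| [1] | $O(1)$ | $O(\sqrt T)$ | values also predicted exactly |
| [1] | $O(\sqrt T)$ | $O(T^{3/4})$ | no value predictions |
| [6], [7] | $O(1)$ | $O(\sqrt T\log T)$ | no value predictions |
| Theorem 4 | $\le 1/2$ | $\le 8$ | no value predictions, $d=1$ |
| Theorems 2, 3 | $\le 4$ | $\Theta\big(\sqrt{\log\min\{d,T\}+\log\log T}\big)$ | no value predictions, $d\ge2$ |

*Table I. Dimension-free bounds with exact gradient predictions.*

### C. Assumptions and Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[\cdot]_{\mathcal X}$ is the projection onto $\mathcal X$. We assume the following.

**A1.** The set $\mathcal X\subset\mathbb R^N$ is convex and compact, with diameter at most $D$, and $\mathcal X_T\neq\emptyset$.

**A2.** The cost $f_t$ and the components of $g_t$ are convex on an open convex set containing $\mathcal X$. On that set, $f_t$ is $L_f$-Lipschitz and the vector map $g_t$ is $L_g$-Lipschitz.

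**A3.** Before choosing $x_t$, the learner receives $\tilde f_t,\tilde g_t$ such that $f_t-\tilde f_t$ and $g_t-\tilde g_t$ are constant. These constants are arbitrary, and are revealed after $x_t$ is chosen.

In the upper bounds we normalize $D=L_f=L_g=1$. In general, regret scales with $L_fD$ and violation with $L_gD$. All constants hidden in our upper bounds are absolute.

We write $\mathcal R_t(x)=\sum_{i\le t}(f_i(x_i)-f_i(x))$, which is at least $-t$. Taking the maximum componentwise, define
$$v_t=\max\{g_t(x_t),-\mathbf 1\},\qquad Q_t=\sum_{i\le t}v_i,\qquad W_t=\tfrac12\|[Q_t]_+\|^2 .$$
Since a feasible point exists, $v_t\in[-1,1]^d$. Moreover, $\mathcal V_T\le\sqrt{2W_T}$.

### D. Paper Organization

Section II analyzes VFL, and Section III establishes the optimal rates. Sections IV and V treat a single constraint and inexact gradients. Section VI concludes. The lemmas are proved in the Appendix.

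## II. The VFL Algorithm

Given a center $y_t\in\mathcal X$, a weight $\sigma_t\ge1$ and multipliers $\lambda_t\succeq0$, put $h_t(x)=f_t(x)+\frac{\sigma_t}2\|x-y_t\|^2$. The learner plays
$$x_t=\arg\min_{x\in\mathcal X}\big\{h_t(x)+\lambda_t^\top g_t(x)\big\}.\tag{1}$$
Additive constants do not affect (1), so it can be computed from the predictions. Once $g_t$ is known, the learner computes the *feasible prescient* action
$$z_t=\arg\min\{h_t(x):x\in\mathcal X,\ g_t(x)\preceq0\}.\tag{2}$$

**Algorithm 1 (VFL).** Choose $y_1\in\mathcal X$. For phases $k=1,2,\dots$:

1. Set $B=2^k$. Let $W^0$ be the current value of $W$, and define $\Phi(W)=W+Be^{(W-W^0)/50}$.
2. In round $t$, set $\Lambda_t=\Phi'(W_{t-1})$, $\lambda_t=\Lambda_t[Q_{t-1}]_+$ and $\sigma_t=2\Lambda_t$. Play (1).
3. Compute (2) and set $y_{t+1}=y_t+(\Lambda_t/B)(z_t-y_t)$.
4. End the phase if $W_t\ge W^0+100$. Otherwise go to step 2.

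Since $1\le\Lambda_t\le1+Be^2/50\le B$, the centers stay in $\mathcal X$.

**Theorem 1.** *Under A1–A3, VFL satisfies $\mathcal R_T\le4$ and $\mathcal V_T\le\sqrt{206\log_2(4T)}$.*

**Discussion.** A phase adds a constant to the squared violation, and it can end only after the learner has earned negative regret of order $2^k$. So there are few phases. It is essential that $\mathcal V_T$ allows cancellation across rounds. The next lemma shows that methods which bound the clipped violation, such as [3]–[7], cannot give this result.

**Lemma 1.** *For every deterministic algorithm there is an affine instance satisfying A1–A3, with $d=1$, on which $\mathcal R_T+2\sum_{t\le T}[g_t(x_t)]_+\ge\sqrt T/2$.*

### A. Regret Bound

Define
$$w_t=h_t(z_t)-h_t(x_t),\qquad \Delta_t=\|x_t-z_t\|,\qquad u_t=g_t(x_t)-g_t(z_t).$$

**Lemma 2.** *The actions (1)–(2) satisfy $v_t\preceq u_t$, $\|u_t\|\le\Delta_t\le1$ and $|w_t|\le(1+\sigma_t)\Delta_t$. Furthermore,*
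$$\lambda_t^\top u_t\le w_t-\tfrac{\sigma_t}2\Delta_t^2,\tag{3}$$
$$f_t(x_t)-f_t(x)+w_t\le\tfrac{\sigma_t}2\big(\|x-y_t\|^2-\|x-z_t\|^2\big),\quad\forall x\in\mathcal X_t.\tag{4}$$

The function $\frac12\|[\cdot]_+\|^2$ is monotone and 1-smooth. By (3),
$$W_t-W_{t-1}\le[Q_{t-1}]_+^\top u_t+\frac{\Delta_t^2}2\le\frac{w_t}{\Lambda_t}-\frac{\Delta_t^2}2\le m_t\triangleq\frac{w_t}{\Lambda_t}-\frac{\Delta_t^2}4 .\tag{5}$$
Since $|w_t|\le3\Lambda_t\Delta_t$, we have $m_t\le3$ and $|m_t|\le13\Delta_t/4$. Using $e^a\le1+a+a^2$ for $a\le1$, we get
$$\Phi(W_t)-\Phi(W_{t-1})\le\Lambda_t\big(m_t+m_t^2/50\big)\le w_t .$$
By convexity of the squared norm, the right side of (4) is at most $B(\|x-y_t\|^2-\|x-y_{t+1}\|^2)$. If the phase begins after round $t_0$, summing gives, for $x\in\mathcal X_t$,
$$\big(\mathcal R_t(x)+W_t\big)-\big(\mathcal R_{t_0}(x)+W_{t_0}\big)\le B\big(2-e^{(W_t-W^0)/50}\big).$$
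This is always at most $2B$, and it is at most $-5B$ when the phase ends. Hence, for every round $t$ of phase $k$,
$$\mathcal R_t+W_t\le-5(2^k-2)+2^{k+1}=10-3\cdot2^k.\tag{6}$$
In particular, $\mathcal R_t\le4$.

### B. Constraint Violation Bound

Because $m_t\le3$, we have $W_t\le103k$ throughout phase $k$. If round $T$ lies in phase $k$, then (6) and $\mathcal R_T\ge-T$ give $2^k\le4T$. This proves Theorem 1. ∎

## III. Optimal Rates

VFL pays a constant in $W$ whenever its negative regret doubles. We show that, once the negative regret exceeds a fixed power of $d$, the same payment suffices to raise it to a power greater than one. The resulting algorithm is VFL2.

**Theorem 2.** *Under A1–A3, VFL2 satisfies, for all $T\ge3$,*
$$\mathcal R_T\le4,\qquad\mathcal V_T=O\Big(\sqrt{\log\min\{d,T\}+\log\log T}\Big).$$

**Theorem 3.** *Fix $d$, $T$ and integers $R,V\ge1$. Suppose that a possibly randomized algorithm ensures $\mathbb E\mathcal R_T\le R$ and $\mathbb E\mathcal V_T\le V$ on all affine instances satisfying A1–A3 with $D=L_g=2$, $L_f=1$ and $N\le2T$. Then:*

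**(a)** $\min\{d,T\}<R\cdot4^{4V^2+1}$;

**(b)** *if $d\ge2$, then* $T<(1601V^2R)^{2^{36V^2+1}}$.

**Discussion.** Let $d\ge2$, and let $R$ be constant or polylogarithmic in $T$. Part (b) gives $V^2=\Omega(\log\log T)$, and part (a) then gives $V^2=\Omega(\log\min\{d,T\})$. Thus Theorem 2 is optimal jointly in $d$ and $T$. VFL itself is already optimal when $d\ge T^{\Omega(1)}$.

### A. Long Phases

A *long phase* has a parameter $n\ge\max\{d,10^6\}$, and uses the constants
$$\kappa=n^{-10},\quad\beta=\kappa/8,\quad\rho=n^{40},\quad K=n^{55},\quad\eta_0=n^{-59}.$$
We have not optimized the exponents. The phase maintains a scalar $Z$, initially zero, and points $y,y^0,y^1,\dots,y^d\in\mathcal X$, initially arbitrary. We suppress the round index and write $Q=Q_{t-1}$.

Let $\partial_t(x)$ be the set of pairs $(c,A)$ with $\|c\|\le1$, $\|A\|\le1$ and
$$f_t(x')\ge f_t(x)+c^\top(x'-x),\qquad g_t(x')\succeq g_t(x)+A(x'-x),\qquad\forall x'\in\mathcal X .$$
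This set is determined by the predictions. Let $a_1^\top,\dots,a_d^\top$ be the rows of $A$. For any triple $(x,c,A)$ define, in order,
$$\begin{aligned}
&\theta=[Q+A(x-y)]_+,\\
&\hat v_j=a_j^\top(x-y^j),\qquad\mu_j=\rho e^{\beta(Q_j+\hat v_j)}\qquad(1\le j\le d),\\
&a_0=c+A^\top\mu,\qquad\hat\zeta=a_0^\top(x-y^0),\qquad\nu=e^{(Z+\hat\zeta)/K},\\
&\eta=\eta_0+\nu/K,\qquad\lambda=\mu+\theta/\eta .
\end{aligned}$$
The learner selects a triple $(x_t,c,A)$ such that
$$(c,A)\in\partial_t(x_t),\qquad x_t\in\arg\min_{x'\in\mathcal X}\,(c+A^\top\lambda)^\top x',\tag{7}$$
and plays $x_t$.

Such a triple exists. The set $\partial_t(x)$ is nonempty, as one sees by taking limits of derivatives at points of differentiability. It is also convex with closed graph, and $\lambda$ is continuous in $(x,c,A)$. So (7) is a fixed-point condition for a correspondence with closed graph and nonempty convex values on a compact convex set. Kakutani's theorem applies.

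After observing $v=v_t$, the learner computes
$$\underline\gamma=[-1-\lambda^\top v]_+,\qquad\zeta=-\theta^\top v/\eta-(1-\kappa)\underline\gamma,\qquad\xi=[Q+v]_+-\theta,$$
and updates
$$\begin{aligned}
&Z\leftarrow Z+\zeta,&&y\leftarrow\big[y-\tfrac12A^\top\xi\big]_{\mathcal X},\\
&y^0\leftarrow\Big[y^0-\frac{\nu(\zeta-\hat\zeta)}{72n^{83}}a_0\Big]_{\mathcal X},\qquad&&y^j\leftarrow\Big[y^j-\frac{\mu_j(v_j-\hat v_j)}{4\rho}a_j\Big]_{\mathcal X}.
\end{aligned}$$
The *phase regret* at round $t$ is the regret over the rounds of this phase so far, against the best point of $\mathcal X_t$ for those rounds. The phase ends as soon as this quantity falls below $-n^{57}$.

The points $y,y^j$ estimate the missing values by regression, and their errors are controlled by the slack of any feasible action. The slowly moving price $\mu$ keeps every constraint that contributes to $W$ expensive. As a result, either the slack of those constraints is tiny, or it shows up in the observable quantity $\underline\gamma$ and pays for the errors. The scalar $\eta$ sets the exchange rate between regret and violation.

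**Lemma 3.** *Suppose a long phase starts with $W=W^0\le n$. After each of its rounds, the phase regret is at most $n^{56}$ and $W\le W^0+5$.*

### B. Proof of Theorem 2

Put $n_1=\max\{d,10^6\}$, $n_{i+1}=n_i^{57/56}$ and $k_0=\lceil56\log_2n_1\rceil$. VFL2 runs the first $k_0$ phases of VFL, and then long phases with parameters $n_1,n_2,\dots$

During the first $k_0$ phases, Section II gives $\mathcal R_T\le4$ and $W_T\le103\min\{k_0,\log_2(4T)\}$. This proves the theorem for such $T$.

We claim that long phase $i$ starts with
$$\mathcal R\le-n_i^{56},\qquad W\le103k_0+5(i-1)\le n_i .$$
For $i=1$, use (6), $10-3\cdot2^{k_0}\le-n_1^{56}$ and $103k_0\le n_1$. The induction step follows from Lemma 3, the stopping rule, $n_i^{57}=n_{i+1}^{56}$ and $n_{i+1}\ge n_i+5$.

If round $T$ lies in long phase $i$, Lemma 3 now gives $\mathcal R_T\le0$ and $W_T\le103k_0+5i$. Regret is never below $-T$, so $n_i^{56}\le T$. Hence $d\le T$ and $i\le1+57\ln\ln T$. Since $k_0=O(\log 2d)$, the theorem follows. ∎

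### C. Proof of Theorem 3

We may assume that the algorithm is deterministic. Indeed, on an affine instance, replacing $x_t$ by $\mathbb Ex_t$ preserves the expected regret and, by Jensen's inequality, does not increase the violation. The guarantees also hold at every $t\le T$, because an instance can be padded with zero functions.

The predictions below are the linear parts of $f_t$ and $g_t$. Both constructions proceed in blocks, and $T_k$ is the last round of block $k$, with $T_0=0$.

**(a)** Let $m=\min\{d,T\}$ and $\mathcal X=\{x\in\mathbb R_+^m:\mathbf 1^\top x\le1\}$. In a round $t\le m$ of block $k$, use
$$f_t(x)=-x^{(k)},\qquad g_t(x)=(x^{(k)}-b_t)\,\mathbf e_t ,$$
where $\mathbf e_t$ is a standard basis vector. If $x_t^{(k)}<1/2$, set $b_t=1$. Otherwise set $b_t=0$ and end the block.

Until block $k$ ends, the $k$-th basis vector of $\mathbb R^m$ is feasible. After $\ell$ non-final rounds of the block, the regret against it is at least $\ell/2-T_{k-1}$. So the block has at most $2(R+T_{k-1})+1$ rounds, and $R+T_k\le4^kR$.

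Each completed block leaves a violation of at least $1/2$ in its own constraint coordinate. If $m\ge R\cdot4^{4V^2+1}$, then $4V^2+1$ blocks are completed and $\mathcal V_T^2>V^2$. This is a contradiction.

**(b)** It suffices to use two constraints. Let block $k$ have $\epsilon_k^{-2}$ rounds, where
$$\epsilon_k=\frac1{40V(R+T_{k-1})}.$$
Then $R+T_k\le1601V^2(R+T_{k-1})^2$, so $T_k\le(1601V^2R)^{2^k}$. If (b) fails, then $36V^2+1$ blocks fit within $T$ rounds.

Introduce a coordinate $p_k$ for each block and a coordinate $\pi_t$ for each round. A *vertex of block $k$* has $p_k=1$, has $\pi_t=\pm\epsilon_k$ for every round $t$ of that block, and is zero elsewhere. Let $\mathcal X$ be the convex hull of all these vertices. Its diameter is at most 2.

Put $U_t=4V\mathbf 1+\sum_{i\le t}g_i(x_i)\in\mathbb R^2$, and let $\omega_t$ be a unit vector orthogonal to $U_{t-1}$. In round $t$ of block $k$, use
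$$f_t(x)=-p_k,\qquad g_t(x)=\epsilon_k(p_k-1)\mathbf 1+(\pi_t-\tau_t\epsilon_k)\,\omega_t ,\qquad\tau_t\in\{\pm1\}.$$
The map $g_t$ is 2-Lipschitz, and its linear part does not depend on $\tau_t$. The two possible values of $g_t(x_t)$ are $2\epsilon_k$ apart, so we can choose $\tau_t$ with $\|g_t(x_t)\|\ge\epsilon_k$.

Every vertex of another block satisfies this constraint, since there $g_t=-\epsilon_k(\mathbf 1+\tau_t\omega_t)\preceq0$. Hence, at any time in block $k$, a vertex of block $k$ that matches the signs chosen so far satisfies all constraints so far. Comparing with it gives, over any initial segment of the block,
$$\sum_t\big(1-p_k(x_t)\big)\le R+T_{k-1}.\tag{8}$$
The violation guarantee implies $U_t\preceq5V\mathbf 1$. Therefore
$$\|U_t\|^2-\|U_{t-1}\|^2=2U_{t-1}^\top g_t(x_t)+\|g_t(x_t)\|^2\ge\epsilon_k^2-20V\epsilon_k\big(1-p_k(x_t)\big).$$
By (8), the subtracted terms total at most $1/2$ per block. So each block increases $\|U\|^2$ by at least $1/2$, and $\|U_t\|^2\ge32V^2-1/2$ at all times.

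Each coordinate of $U$ moves by at most $3\epsilon_k\le1$ per round. At the first time a coordinate fell below 1, we would have $\|U_t\|^2<1+25V^2$, which is impossible. Thus $\mathbf 1\preceq U_t\preceq5V\mathbf 1$, and $\|U_t\|^2\le50V^2$ always. But after $36V^2+1$ blocks, $\|U\|^2>32V^2+18V^2$. This is a contradiction. ∎

## IV. A Single Constraint

The proof of Theorem 3(b) needs a direction orthogonal to the accumulated violation. With one constraint there is none, and a barrier keeps the violation bounded. Redefine $\Phi$ on $(-\infty,8)$ by $\Phi(0)=0$ and
$$\Phi'(q)=[q]_+\quad(q\le4),\qquad\Phi'(q)=\frac{16}{8-q}\quad(4\le q<8).$$
Choose $q_0\in[0,8)$ and $z_0\in\mathcal X$. Run (1)–(2) with
$$\sigma_t=1,\qquad y_t=z_{t-1},\qquad\lambda_t=\Phi'(q_{t-1}),\qquad q_t=q_{t-1}+g_t(x_t).$$

**Theorem 4.** *Under A1–A3 with $d=1$, the choice $q_0=0$ gives $\mathcal R_T\le1/2$ and $\mathcal V_T\le8$. For $0<\epsilon\le4$, the choice $q_0=8-\epsilon$ gives $\mathcal R_T\le9+16\ln(4/\epsilon)$ and $\mathcal V_T\le\epsilon$.*

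*Proof.* We show by induction that $q_t<8$ and $\Phi(q_t)-\Phi(q_{t-1})\le w_t$. Write $q=q_{t-1}$ and drop the other indices.

If $q\le3$, then $q_t\le q+u\le4$. By (3), the increase of $\Phi$ is at most $\lambda u+u^2/2\le w$.

If $q>3$, then $\lambda>3$. Put $m=(w-\Delta^2/2)/\lambda$. Lemma 2 gives $q_t\le q+m$ and $|m|\le5\Delta/(2\lambda)$. The function $1/\Phi'$ is $\frac19$-Lipschitz on $[3,8)$ and tends to zero at 8. It follows that $q+m<8$, and that $\Phi'\le3\lambda/2$ between $q$ and $q+m$. On that interval, $\Phi''\le\max\{1,(\Phi')^2/16\}\le4\lambda^2/25$. Hence
$$\Phi(q_t)-\Phi(q)\le\lambda m+\tfrac2{25}\lambda^2m^2\le w .$$

Summing (4) now gives $\mathcal R_T\le\Phi(q_0)+1/2$. Also, $\sum_tg_t(x_t)<8-q_0$. Finally, $\Phi(8-\epsilon)=8+16\ln(4/\epsilon)$. ∎

## V. Inexact Gradients

We now relax A3. The predictions $\tilde f_t,\tilde g_t$ are convex, the difference $f_t-\tilde f_t$ is $\varepsilon_t$-Lipschitz, and $g_t-\tilde g_t$ is $\delta_t$-Lipschitz. The true functions and the numbers $\varepsilon_t,\delta_t$ are available after the action. Constant offsets contribute nothing to these errors.

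**Theorem 5.** *Under A1–A2, suppose that bounds $E_f\ge\sum_t\varepsilon_t^2$ and $E_g\ge\sum_t\delta_t^2$ are known. Then a variant of VFL satisfies, for $T\ge2$,*
$$\mathcal R_T=O\big(\sqrt{1+E_f}\big),\qquad\mathcal V_T=O\big(\sqrt{(1+E_g)\log T}\big).$$

*Proof.* Divide the costs by $\sqrt{1+E_f}$ and the constraints by $\sqrt{1+E_g}$. Both error sums are then at most 1.

Compute (1) from the predictions. Lemma 2 remains valid, except that (3) gains the term $(\varepsilon_t+\|\lambda_t\|\delta_t)\Delta_t$ on its right side. Using the spare $\Delta_t^2/4$ in (5), we obtain
$$W_t-W_{t-1}\le m_t+\chi_t,\qquad\chi_t\triangleq2\varepsilon_t^2+4\delta_t^2W_{t-1}.$$
Run Algorithm 1 with $\widetilde W_t=W_t-\sum_{i\le t}\chi_i$ in place of $W_t$. The argument of Section II gives, in phase $k$,
$$\widetilde W_t\le103k,\qquad\mathcal R_t+\widetilde W_t\le10-3\cdot2^k .$$
Thus $W_t\le103k+2+4\sum_{i\le t}\delta_i^2W_{i-1}$ up to the end of phase $k$. The discrete Grönwall inequality yields $W_t\le e^4(103k+2)$, and so $\sum_{i\le t}\chi_i=O(k)$.

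Consequently $-T\le\mathcal R_T\le O(k)-3\cdot2^k$. This gives $\mathcal R_T=O(1)$ and $W_T=O(k)=O(\log T)$. Undoing the scaling completes the proof. ∎

## VI. Conclusions

Accurate gradients make value predictions almost unnecessary for long-term constraints. At constant regret, the loss is bounded for one constraint, of order $\sqrt{\log\log T}$ for any fixed number $d\ge2$ of constraints, and at most of order $\sqrt{\log T}$ in general.

Some questions remain open. VFL solves two convex programs per round, whereas the long phases use a fixed point for which we claim no efficient algorithm. Theorem 3(b) uses a dimension that grows with $T$, so it does not settle the rate in fixed dimension. Finally, Theorem 5 assumes known error budgets.

## VII. Appendix

### A. Proof of Lemma 1

Let $\mathcal X=[0,T^{-1/2}]^T$, $f_t(x)=-x^{(t)}$ and $g_t(x)=x^{(t)}-b_t$. Take $b_t$ to be the endpoint of $[0,T^{-1/2}]$ farther from $x_t^{(t)}$. The point $b=(b_1,\dots,b_T)$ is feasible, and
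$$\mathcal R_T(b)+2\sum_t[g_t(x_t)]_+=\sum_t|x_t^{(t)}-b_t|\ge\sqrt T/2 .\qquad∎$$

### B. Proof of Lemma 2

We have $\|u_t\|\le\Delta_t\le1$ and $g_t(z_t)\preceq0$, so $v_t\preceq u_t$. The bound on $|w_t|$ holds because $h_t$ is $(1+\sigma_t)$-Lipschitz on $\mathcal X$.

The objective of (1) is $\sigma_t$-strongly convex. Its value at $z_t$ therefore exceeds its minimum by at least $\sigma_t\Delta_t^2/2$, which is (3). The same argument applied to (2) gives
$$f_t(x_t)+w_t\le h_t(z_t)\le h_t(x)-\tfrac{\sigma_t}2\|x-z_t\|^2,$$
which is (4). ∎

### C. Two Auxiliary Inequalities

The first is a weighted form of the Widrow–Hoff bound [12].

**Lemma 4.** *Let $\ell_t$ be affine with gradient $a_t$, and let $\nu_t\ge0$ satisfy $2\nu_t\|a_t\|^2\le M$. If $y_1\in\mathcal X$ and $y_{t+1}=[y_t-\nu_t\ell_t(y_t)a_t/M]_{\mathcal X}$, then*
$$\sum_t\nu_t\ell_t(y_t)^2\le M+2\sum_t\nu_t\ell_t(x)^2,\qquad\forall x\in\mathcal X .$$

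*Proof.* Since $a_t^\top(y_t-x)=\ell_t(y_t)-\ell_t(x)$,
$$M\big(\|y_{t+1}-x\|^2-\|y_t-x\|^2\big)\le\nu_t\big(2\ell_t(y_t)\ell_t(x)-\tfrac32\ell_t(y_t)^2\big)\le\nu_t\big(2\ell_t(x)^2-\ell_t(y_t)^2\big).$$
Sum over $t$. ∎

The second inequality is
$$e^{q+a}-e^q\le e^{q+\hat a}\big(a+(a-\hat a)^2\big)\qquad\text{when }|a-\hat a|\le1 .\tag{9}$$
It follows from $e^{a-\hat a}\le1+(a-\hat a)+(a-\hat a)^2$ and $e^{-\hat a}\ge1-\hat a$.

### D. Proof of Lemma 3

Put $S=e^{Z/K}$. Along with the lemma, we prove by induction that every round of the phase starts with
$$W\le2n,\qquad S\le3n.\tag{10}$$
This holds for the first round. Assume it for all rounds of the phase up to and including $t$, and fix $x\in\mathcal X_t$. Sums without an index run over these rounds. A superscript $+$ denotes a value after the round's update.

**Step 1: slack and magnitudes.** In each round define
$$r=c^\top(x_t-x),\qquad s=A(x_t-x)-v,\qquad\gamma=-r-\lambda^\top v,\qquad\psi=\gamma-(1-\kappa)\underline\gamma .$$
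Then $|r|\le1$, and $\sum r$ bounds from above the regret against $x$ over these rounds. Both $g_t(x_t)$ and $-\mathbf 1$ are at most $A(x_t-x)$ componentwise, so $s\in[0,2]^d$. Condition (7) gives $r+\lambda^\top(v+s)\le0$, that is,
$$\gamma\ge\lambda^\top s\ge\mu^\top s\ge0.\tag{11}$$
Since $-1-\lambda^\top v=\gamma+r-1$, the definitions give
$$\gamma-2\le\underline\gamma\le\gamma,\qquad\kappa\gamma\le\psi\le2+\kappa\gamma,\qquad\zeta=r+\mu^\top v+\psi .\tag{12}$$

By (10), $\|[Q]_+\|\le2\sqrt n$. Using $d\le n$, we obtain in turn
$$\mu_j\le2\rho,\qquad\|\mu\|_1\le2n^{41},\qquad|\hat\zeta|\le\|a_0\|\le3n^{41},\qquad\nu\le4n,\qquad\|\theta\|_1\le3n,$$
$$\gamma\le1+\|\lambda\|_1\le4n^{60},\qquad\psi\le5n^{50},\qquad|\zeta-\hat\zeta|\le K .$$
Write $\Psi=\sum\psi\ge0$.

**Step 2: the price $\mu$.** Let $P=(\rho/\beta)\sum_je^{\beta Q_j}\ge0$. At the start of the phase, $P\le16n^{51}$. By (9),
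$$P^+-P\le\mu^\top v+\beta\sum_j\mu_j(v_j-\hat v_j)^2 .$$
For each $j$, apply Lemma 4 with $M=4\rho$ to the function $v_j-a_j^\top(x_t-\cdot)$. Its value at $x$ is $-s_j$, and $s_j^2\le2s_j$. Together with (11) and (12), this gives
$$-\sum\mu^\top v\le16n^{51}+4\beta\rho d+4\beta\sum\mu^\top s\le n^{52}+\Psi/2 .$$
Summing the last identity in (12), we conclude that
$$\sum r+\Psi/2\le Z_t+n^{52}.\tag{13}$$

**Step 3: the rate $\eta$.** By (9),
$$(S+\eta_0Z)^+-(S+\eta_0Z)\le\eta\zeta+\nu(\zeta-\hat\zeta)^2/K^2 .$$
Apply Lemma 4 with $M=72n^{83}$ to the function $\zeta-a_0^\top(x_t-\cdot)$. By (12), its value at $x$ is $\psi-\mu^\top s$. Since $0\le\mu^\top s\le\min\{4n^{41},\psi/\kappa\}$,
$$(\psi-\mu^\top s)^2\le\psi^2+(\mu^\top s)^2\le5n^{51}\psi .$$
Therefore
$$S_t+\eta_0Z_t\le1+\sum\eta\zeta+72n^{-27}+40n^{-58}\Psi.\tag{14}$$

**Step 4: the price $\theta$.** Let $\varphi=\frac12\|[\cdot]_+\|^2$, $p=Q+A(x_t-y)$ and $q=Q+v$. Since $\varphi$ is convex and 1-smooth, it satisfies [14, Theorem 2.1.5]
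$$\varphi(q)-\varphi(p)\le\nabla\varphi(q)^\top(q-p)-\tfrac12\|\nabla\varphi(q)-\nabla\varphi(p)\|^2 .$$
Here $\nabla\varphi(p)=\theta$ and $\nabla\varphi(q)=\theta+\xi$. Adding $\varphi(p)-\varphi(Q)\le\theta^\top(p-Q)$ gives
$$W^+-W\le\theta^\top v+\xi^\top(q-p)-\tfrac12\|\xi\|^2 .$$
Since $A(y-x)=q-p+s$, the update of $y$ gives
$$\|y^+-x\|^2-\|y-x\|^2\le-\xi^\top(q-p+s)+\tfrac14\|\xi\|^2 .$$
Adding the last two inequalities,
$$W^+-W+\|y^+-x\|^2-\|y-x\|^2\le\theta^\top v+H,\tag{15}$$
where $H=\sum_jH_j$ and $H_j=-\xi_js_j-\xi_j^2/4$.

We bound $H$ in three ways, using $-\xi_j\le\theta_j$.

- We have $H_j\le\theta_js_j$. In particular, $H_j\le0$ when $\theta_j=0$.
- If $\theta_j>0$, then $Q_j>-1$ and so $\mu_j\ge\rho/2$. Since $H_j\le s_j^2$, (11) gives $H\le4\gamma^2/\rho^2$.
- If $\theta_j>0$, then $s_j\le2$ and $-2\kappa\xi_j-\xi_j^2/8\le8\kappa^2$ give
$$H_j\le s_j\big(-\xi_j-\xi_j^2/8\big)\le s_j\big((1-2\kappa)\theta_j+8\kappa^2\big).$$
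Also $8\kappa^2\le\eta_0\rho/4\le(1-2\kappa)\eta\mu_j$. Hence $H\le(1-2\kappa)\eta\lambda^\top s\le(1-2\kappa)\eta\gamma$.

If $\gamma\ge2/\kappa$, then $(1-\kappa)\underline\gamma\ge(1-2\kappa)\gamma$ by (12), and the third bound gives $H\le(1-\kappa)\eta\underline\gamma$. If $\gamma<2/\kappa$, the second bound gives $H\le8\psi/(\kappa\rho)^2=8n^{-60}\psi$. In both cases, by the definition of $\zeta$,
$$\theta^\top v+H\le-\eta\zeta+8n^{-60}\psi .$$
Summing (15) and adding (14), the terms $\eta\zeta$ cancel:
$$W_t+S_t+\eta_0Z_t\le W^0+2+72n^{-27}+41n^{-58}\Psi.\tag{16}$$

**Step 5: closing the induction.** Suppose the phase does not end at round $t$. Then some $x\in\mathcal X_t$ has $\sum r\ge-n^{57}$. For this $x$, (13) and $Z_t\le KS_t$ give
$$Z_t\ge-2n^{57},\qquad\Psi\le2KS_t+4n^{57}.$$
Substituting into (16),
$$W_t+(1-82n^{-3})S_t\le W^0+2+72n^{-27}+2n^{-2}+164n^{-1}\le W^0+3 .$$
Hence $W_t\le W^0+3\le2n$ and $S_t\le3n$, which is (10) for the next round. Applying (13) to an arbitrary $x\in\mathcal X_t$ bounds the phase regret by $K\ln(3n)+n^{52}\le n^{56}$.

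Suppose instead that the phase ends at round $t$. Then the phase regret is negative, and $W_{t-1}\le W^0+3$. Use (15) for this round alone, together with $H\le\theta^\top s$ and (7):
$$W_t-W_{t-1}\le1+\theta^\top A(x_t-x)\le1+\eta\|a_0\|\le2 .$$
Thus $W_t\le W^0+5$. ∎
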